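# Smooth Priors, Slow Games: The Convergence Time of Best Responses in Combinatorial Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-based combinatorial Bayesian optimization (BO) treats each of $n$ categorical variables as a player and uses best responses to reach a Nash equilibrium of a shared reward. We ask how long these dynamics can run when the reward is drawn from the Gaussian process that BO takes as its model. For the RBF kernel $\exp(-\text{Hamming distance}/\ell)$, with $\ell\to\infty$ and $\ell=O(n)$, we prove that the longest improving path has length
$$n^{(1/2+o(1))\log\ell/\log\log\ell}$$
with high probability. For $\ell\le n/\log^2n$, there is a start from which *every* improving path to an equilibrium is this long, even if any bounded number of players may move together. For bounded $\ell$, all paths have polynomial length. A smoother prior therefore makes the game slower. The upper bound extends to posterior samples. In contrast, optimistic games can take exponential time, while Matérn priors give polynomial time.

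## 1 Introduction

In sequence design, BO must optimize functions on domains that are too large to enumerate. GameOpt (Bal et al., 2025) replaces global maximization with a game. Each site is a player, all players receive the upper confidence bound (UCB) of a Gaussian process (GP) as their reward, and the algorithm evaluates equilibria of this game. One of its two solvers is iterative best response (IBR). Best responses on the objective itself also serve in that work as a model of directed evolution.

Bal et al. describe IBR as a polynomial-time solver because the rewards are aligned. Alignment guarantees termination, but carefully constructed rewards can make it exponentially slow (Schäffer & Yannakakis, 1991). BO, however, comes with its own notion of a typical reward, namely a sample from the prior. This suggests a question: *do best responses converge in polynomial time in a game drawn from the RBF prior?*

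There are good reasons to expect so. Convergence from every start is polynomial for independent Gaussian pairwise interactions (Angel et al., 2017). Moreover, increasing the lengthscale suppresses higher-order interactions. We show that the answer is nevertheless negative once the lengthscale grows with $n$, and we determine the exponent.

**Contributions**

- We find the **sharp exponent** of the longest improving path under the RBF prior. At the dimension-scaled lengthscale advocated by Hvarfner et al. (2024), its length is $\exp\big((\tfrac12+o(1))\log^2n/\log\log n\big)$.
- For all but the last polylogarithmic factor of this lengthscale range, we prove the lower bound for **every update rule** and every bounded grouping of players. The reward is an unmodified sample from the prior.
- We draw consequences for **surrogate games**. Posterior samples satisfy a quasi-polynomial bound, whereas $O(n)$ observations can make the UCB game exponentially slow.

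## 2 Problem Statement and Background

**Problem statement.** Let $\mathcal X=\{0,\dots,d-1\}^n$, with Hamming distance $h$. The integers $d\ge2$ and $g\ge1$ are fixed. A *move* changes at most $g$ sites. An *improving path* of a reward $F:\mathcal X\to\mathbb R$ is a sequence of moves, each of which strictly increases $F$. Its length is the number of moves.

A point $x$ is an *$\epsilon$-equilibrium* if $F(y)\le F(x)+\epsilon$ whenever $h(x,y)=1$. The case $\epsilon=0$ is a Nash equilibrium. In each round, IBR makes the best single-site move. Taking $g>1$ also covers players that control several sites.

**Gaussian processes.** Throughout, $f\sim\mathcal{GP}(0,k)$ with
$$k(x,y)=e^{-h(x,y)/\ell}=\rho^{h(x,y)},\qquad \theta:=1-\rho\in\Big[\frac1{\ell+1},\frac1\ell\Big].$$
This is the RBF kernel on one-hot encodings with lengthscale $\sqrt\ell$. After $t$ observations with independent Gaussian noise of a fixed positive variance, the posterior has mean $\mu_t$ and standard deviation $\sigma_t$. The optimistic reward is $\mathrm{UCB}=\mu_t+\beta\sigma_t$.

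**Notation.** Logarithms are natural, and $\binom s{\le j}=\sum_{i\le j}\binom si$. The *range* of a function is its maximum minus its minimum. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Best Responses under a GP Prior

We first describe the mechanism informally. The proofs are in the appendices.

**Why smoothness hurts.** Select $s$ sites and freeze the others. On the selected sites, $f$ is a sum of interactions, and those of order $j$ have size about $\ell^{-j/2}$. Each frozen background gives different coefficients. There are exponentially many backgrounds, which is enough to prescribe almost $n$ coefficients to high precision. If $\binom s{\le j}\ll n$, some background therefore realizes a low-order function of our choice, up to an error of about $\ell^{-j/2}$.

We choose a counter with about $\ell^{j/2}$ equal steps. It needs $s\approx j\log\ell$ sites, so $\binom s{\le j}\approx(\log\ell)^j$. This permits $j\approx\log n/\log\log\ell$. Placing the counter on a high plateau prevents the players from leaving it.

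**Why nothing is slower.** We show that $n$ exact observations can determine $f$ to accuracy $\ell^{-j/2}$ at only $\ell^{o(j)}$ points. Any longer stretch of a path thus contains $n$ successive values that are unpredictable at that accuracy. They are very unlikely to be nearly equal, so every such stretch gains reward.

### 3.1 A counter with unit gains

For the sharp exponent, the counter's range must be nearly equal to its number of steps.

**Lemma 3.1.** *Let $m\ge1$ and $s=(g+2)m$. There are a string $u_0\in\{0,1\}^s$ and a function $P=\sum_{i=1}^m\phi_i$ on $\{0,1\}^s$ with the following properties.*

1. *Each $\phi_i$ depends on at most $2g+4$ bits and takes values in $[-2^{m+1},0]$. Also, $P(u_0)=1-2^m$.*
2. *If $\|F-P\|_\infty\le1/4$, every improving path of $F$ from $u_0$ to a $\frac13$-equilibrium has length at least $(2^m-1)/g$.*

### 3.2 Related work

Rewards of bounded interaction order on which all ascents from some start are exponential are well known (Schäffer & Yannakakis, 1991; Michel & Scott, 2024; Kaznatcheev & Volgering, 2026). Lemma 3.1 is a variant suited to our purpose. The main issue here is whether such a structure occurs by chance.

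For Max-Cut with randomly perturbed weights, improving paths have at most quasi-polynomial length (Etscheid & Röglin, 2017), and polynomial length on complete graphs (Angel et al., 2017). We follow these works in ruling out long stretches of small gain by a union bound. Our replacement for their rank estimates is a quantitative Gaussian version of bounds on Hilbert functions and degree closures of subsets of the cube (Keevash & Sudakov, 2005; Ben-Eliezer et al., 2012; Nie & Wang, 2015).

The closest lower bound is due to Michel & Scott (2024), from whom we take the idea of using background variables to tune small gains. They design a sparse graph with random weights on which some sequence of three-site moves from a random start has length $2^{\Omega(\sqrt n)}$. The greedy rule avoids their sequence. Our start is worst-case, but the landscape has no designed structure, the bound holds for every rule, and there is a matching upper bound.

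Typical running times have been studied for independent rewards (Durand & Gaujal, 2016) and for additive rewards with independent noise (Park et al., 2016). We know of no earlier superpolynomial lower bound for a centered Gaussian landscape whose covariance depends only on Hamming distance.

## 4 Convergence-Time Guarantees

Two quantities bracket the worst-start running time of all improving dynamics.

**Definition 4.1 (Convergence times).** Let $L(F)$ be the length of the longest improving path of $F$. Let $S_\epsilon(F)$ be the maximum, over starts $x$, of the length of the *shortest* improving path from $x$ to an $\epsilon$-equilibrium.

Every rule that makes improving moves until it reaches an $\epsilon$-equilibrium takes between $S_\epsilon(F)$ and $L(F)$ moves from its worst start. Our main theorem determines both quantities.

**Theorem 4.2 (Convergence time under the RBF prior).** *If $\ell$ is bounded, then $L(f)\le n^{O(1)}$ w.h.p. If $\ell\to\infty$ and $\ell=O(n)$, put*
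$$\Lambda=\frac{\log n\,\log\ell}{2\log\log\ell}.$$

1. *We have $\log L(f)/\Lambda\to1$ in probability.*
2. *If also $\ell\le n/\log^2n$ and $0\le\epsilon\le n^{-\omega(1)}$, then*
$$\frac{\log S_\epsilon(f)}{\min\{\log(1/\epsilon),\Lambda\}}\to1\quad\text{in probability},$$
*where $\log(1/0)=\infty$. The same limit holds for the number of rounds IBR needs to reach an $\epsilon$-equilibrium from its worst start.*

For $\epsilon=0$, the best and worst update rules have the same exponent in the regime of part 2, and it depends on neither $d$ nor $g$. For superpolynomially small $\epsilon>0$, the elementary bound of $\mathrm{range}(f)/\epsilon$ rounds is essentially attained until $\epsilon$ reaches $e^{-\Lambda}$. Beyond that point, more accuracy does not increase the exponent.

The upper bound is a special case of a finite-$n$ statement that allows an arbitrary mean and arbitrary data.

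**Theorem 4.3 (Upper bound for posterior games).** *Let $F=\mu+\tau\xi$, where $\mu$ is a fixed function of range at most $R$, $\tau>0$, and $\xi$ is a centered GP with the posterior covariance after observations at $t\ge0$ given points. If the integers $s,j\ge1$ satisfy $\binom s{\le j}\ge(j+1)(n+t)$, then with probability at least $1-3\cdot2^{-n}$,*
$$L(F)\le6d\,(nd)^g\,4^s\,(\ell+1)^{(j+1)/2}\Big(\frac R\tau+4\sqrt{n\log d}\Big).$$
*In particular, if $\ell\to\infty$, $\ell=O(n)$ and $R/\tau\le n^{O(1)}$, then w.h.p.*
$$L(F)\le(n+t)^{(1/2+o(1))\log\ell/\log\log\ell}.$$

## 5 Application to Surrogate Games

### 5.1 Optimistic and sampled rewards

Given the data, the UCB game has no random component, and it can be much slower than a sample from the prior.

**Proposition 5.1.** *Let $d\ge3$, $g=1$, $n=3m$, $\ell>0$ and $\beta\ge0$. There is a data set of at most $d^6m$ observations for which $\mathrm{UCB}$ has range at most $(\beta+1)ne^{n/\ell}$ and $S_0(\mathrm{UCB})\ge2^{n/3}-1$.*

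For $\ell=\Theta(n)$ and polynomial $\beta$, this range is polynomial. On the same data, Theorem 4.3 then gives a quasi-polynomial bound for the game defined by a posterior sample. It does so as well for UCB plus an independent prior sample of inverse-polynomial amplitude.

### 5.2 Choice of kernel

Finite smoothness removes the slowdown at every polynomial lengthscale.

**Proposition 5.2.** *Fix $\nu>0$ and let $\ell\ge1$. Let $F$ be a centered GP with the unit-variance Matérn-$\nu$ kernel of lengthscale $\sqrt\ell$ on one-hot encodings. Then w.h.p. $L(F)=O\big(n^{g+5/2}(\ell\log n)^{\nu/2}\big)$.*

### 5.3 Further discussion and limitations

**Initialization.** The slow starts that we find are rare. We prove no lower bound for a uniformly random start, which is the default in GameOpt.

**Lengthscales.** For $n/\log^2n<\ell=O(n)$, we determine the longest path but do not prove that every rule is slow.

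**Scope.** The results are asymptotic and concern one-hot encodings, whereas Bal et al. experiment with protein feature embeddings. The labels in Proposition 5.1 are worst-case. We count solver moves, so their bound on the number of evaluations is unaffected.

## 6 Conclusions

An RBF sample with a growing lengthscale contains counters that trap best responses for a superpolynomial number of moves. These counters account for the longest improving paths, including the leading constant in the exponent. Whether IBR is polynomial from a random start remains open.

# Appendix

## A Proof of Theorem 4.3

We use two standard facts about Gaussian vectors. Conditional variances do not depend on the observed values, and they can only decrease under further conditioning.

**Lemma A.1.** *Let $s,j\ge0$ be integers. Every $A\subseteq\mathcal X$ with $|A|\ge2^s$ can be ordered so that, at $\binom s{\le j}$ or more of its points, the variance of $f$ given its values at all earlier points is at least $\theta^j$.*

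*Proof.* Define $\psi_j$ on $[1,\infty)$ by linear interpolation of the values $\psi_j(2^s)=\binom s{\le j}$, and put $\psi_{-1}=0$. The slope of $\psi_j$ on $[2^s,2^{s+1}]$ is $\Pr(\mathrm{Bin}(s,\frac12)\le j-1)$, which is nonincreasing in $s$. Thus $\psi_j$ is nondecreasing and concave. Pascal's rule gives $\psi_j(2b)=\psi_j(b)+\psi_{j-1}(b)$ at powers of two, and hence for all $b\ge1$. By concavity,
$$\psi_j(a+b)\le\psi_j(a)+\psi_{j-1}(b)\qquad(a\ge b\ge1).\tag{1}$$

We show by induction on $|A|$ that some order has at least $\psi_j(|A|)$ points of conditional variance at least $\theta^j$, simultaneously for all $j$. This is clear for $|A|=1$.

Otherwise, choose a site $i$ that is not constant on $A$, and a least frequent letter $c$ among those occurring there. Let $A_1=\{x\in A:x^i=c\}$ and $A_0=A\setminus A_1$, so $|A_0|\ge|A_1|\ge1$. List $A_0$ and then $A_1$, each in its inductive order. Comparing covariances, we may write
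$$f(x)=\sqrt\rho\,U(x^{-i})+\sqrt\theta\,V_{x^i}(x^{-i}),$$
where $U,V_0,\dots,V_{d-1}$ are independent GPs with kernel $k$ on the other $n-1$ sites.

Conditioning on $U$ and all $V_{c'}$ with $c'\ne c$ reveals $f$ on $A_0$, and leaves covariance $\theta k$ on $A_1$. Each conditional variance in $A_1$ is therefore at least $\theta$ times its value in the order of $A_1$ alone. The number of suitable points is at least $\psi_j(|A_0|)+\psi_{j-1}(|A_1|)$, and (1) completes the induction. ∎

**Lemma A.2.** *Let $r,j\ge1$ and $\binom s{\le j}\ge(j+1)r$. For every $B\subseteq\mathcal X$ with $|B|\le r$, fewer than $2^s$ points $x$ satisfy $\operatorname{Var}(f(x)\mid f|_B)<\theta^{j+1}/4$.*

*Proof.* Put $\eta^2=\theta^{j+1}/4$ and suppose there are $2^s$ such points. By Lemma A.1, we can select $(j+1)r$ of them whose successive conditional variances are at least $\theta^j$. Their prior covariance matrix $K$ thus has $\det K\ge\theta^{j(j+1)r}$.

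On the other hand, $K$ is the sum of a matrix of rank at most $r$ and the conditional covariance given $f|_B$. The latter has trace less than $(j+1)r\eta^2$. By Weyl's inequality, the $jr$ smallest eigenvalues of $K$ sum to less than $(j+1)r\eta^2$. The $r$ largest sum to at most $\operatorname{tr}K=(j+1)r$. Applying the AM–GM inequality to each group gives
$$\det K<(j+1)^r\Big(\frac{j+1}j\eta^2\Big)^{jr}\le(4\eta^2)^{jr}=\theta^{j(j+1)r},$$
a contradiction. ∎

**Lemma A.3.** *Let $F$ be a GP on $\mathcal X$ with variances at most $1$ and a mean of range at most $R$. Let $0<\eta\le1$ and $M\in\mathbb N$. Suppose that, whenever $1\le|B|\le n$, the set*
$$\operatorname{cl}(B)=\{x:\operatorname{Var}(F(x)\mid F|_B)<\eta^2\}$$
*has fewer than $M$ points. Then, with probability at least $1-3\cdot2^{-n}$,*
$$L(F)\le3d(nd)^gM^2\eta^{-1}\big(R+4\sqrt{n\log d}\big).$$

*Proof.* At most $D=(nd)^g$ points are within one move of a given point. Call $(x_0,\dots,x_n)$ a *witness* if each $x_i$, $i\ge1$, lies outside $\operatorname{cl}(\{x_0,\dots,x_{i-1}\})$ but within one move of it. This notion is deterministic, and there are at most $d^n(MD)^n$ witnesses.

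Let $\epsilon_0=\eta/(2dMD)$. In a witness, $F(x_i)$ has variance at least $\eta^2$ given the earlier values. It is therefore within $\epsilon_0$ of $F(x_0)$ with conditional probability at most $\epsilon_0/\eta$. The probability that this happens for all $i$ in some witness is at most
$$d^n(MD)^n(\epsilon_0/\eta)^n=2^{-n}.$$

Every path through at least $M$ distinct points contains a witness among its points. Indeed, choose any $x_0$ on it. Given $x_0,\dots,x_{i-1}$ with $i\le n$, their closure contains $x_0$ but not the whole path. Some edge of the path joins the closure to its complement, and we take its outer endpoint as $x_i$.

Hence, except with probability $2^{-n}$, any $M$ consecutive improving moves gain more than $\epsilon_0$. A Gaussian union bound also gives
$$\mathrm{range}(F)\le R+4\sqrt{n\log d},\tag{2}$$
except with probability $2d^{-n}$. On these events $L(F)\le M(1+\mathrm{range}(F)/\epsilon_0)$, which implies the claim. ∎

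*Proof of Theorem 4.3.* By scaling, assume $\tau=1$. The variance of $F(x)$ given $F|_B$ is at least the variance of $f(x)$ given exact values on $B$ and at the $t$ data points. Lemma A.2 with $r=n+t$ therefore verifies the hypothesis of Lemma A.3 for $M=2^s$ and $\eta=\theta^{(j+1)/2}/2$. This proves the first bound.

For the second, take
$$a=\Big\lceil\frac{\log\ell}{\log\log\ell}\Big\rceil,\qquad j=\Big\lceil\frac{\log(n+t)}{\log(a/2)}\Big\rceil,\qquad s=aj.$$
Then $\binom sj\ge a^j\ge2^j(n+t)\ge(j+1)(n+t)$. Moreover, $j=(1+o(1))\log(n+t)/\log\log\ell\to\infty$, and both $s$ and $\log n$ are $o(j\log\ell)$. The first bound becomes $\ell^{(1/2+o(1))j}$. ∎

## B Proof of Theorem 4.2

### B.1 The counter

*Proof of Lemma 3.1.* Split the bits into $m$ blocks of length $b=g+2$. Encode $\mathbb Z_{2b}$ in a block by the Johnson ring code: start from $0^b$ and flip bits $1,\dots,b,1,\dots,b$ in turn. The Hamming distance between codewords equals their cyclic distance.

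If block $i$ is a codeword, let $v_i$ be its value, and put $v_{m+1}=0$. Call index $i$ *valid* if $v_i$ and $v_{i+1}$ are defined and
$$2v_{i+1}-v_i\equiv\Delta_i\pmod{2b}\quad\text{for some }\Delta_i\in\{0,1,2\}.$$
Set $\phi_i=-(2^i-1)\Delta_i$ in that case, and $\phi_i=-2^{m+1}$ otherwise. A string is valid if all its indices are. Let $u_0$ be the valid string with $\Delta_m=1$ and all other $\Delta_i=0$. Property 1 follows.

Invalid strings have $F<F(u_0)$, so improving paths from $u_0$ stay valid. A move between valid strings adds integers $\alpha_i$ to the $v_i$, with $\sum_i|\alpha_i|\le g$ and $\alpha_{m+1}=0$. The change in $\Delta_i$ is congruent to $2\alpha_{i+1}-\alpha_i$. These two integers differ by at most $2g+2<2b$, so they are equal. Thus $P$ changes by
$$\sum_{i=1}^m(2^i-1)(\alpha_i-2\alpha_{i+1})=\sum_{i=1}^m\alpha_i\le g.$$

If a valid string has $P<0$, take the least $i$ with $\Delta_i>0$ and add one to $v_i$. This flips one bit, lowers $\Delta_i$ by one and, if $i>1$, changes $\Delta_{i-1}$ from $0$ to $2$. The new string is valid, $P$ rises by $1$, and $F$ rises by at least $1/2$. To reach a $\frac13$-equilibrium, the path must therefore raise $P$ from $1-2^m$ to $0$. ∎

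### B.2 Prescribing many coefficients

For $z,z'\in\{0,1\}^N$, write $q=1-2h(z,z')/N$.

**Lemma B.1.** *Let the coordinates of $Y:\{0,1\}^N\to\mathbb R^r$ be independent centered GPs with unit variance and common correlation $\varrho$. Assume $|\varrho(z,z')|\le q^2+1/N$ whenever $|q|\le1/2$. Let $Z$ contain at least half of $\{0,1\}^N$. For $z\in Z$, let $Q_z$ be a cube of side at least $\delta\in(0,1]$, contained in the ball of radius $W$ about the origin. If $W^2+r\log(e/\delta)=o(N)$, then*
$$X=\frac1{|Z|}\sum_{z\in Z}\frac{\mathbf 1\{Y(z)\in Q_z\}}{\Pr(Y(z)\in Q_z)}$$
*has mean $1$ and variance $o(1)$, uniformly in $Z$ and the cubes.*

*Proof.* Put $\kappa=r+2W^2=o(N)$. Suppose $|\varrho|\le1/2$ and $\|a\|,\|b\|\le W$. At $(a,b)$, the logarithm of the ratio of the joint density of $(Y(z),Y(z'))$ to the product of its marginals is
$$-\frac r2\log(1-\varrho^2)+\frac{2\varrho\langle a,b\rangle-\varrho^2(\|a\|^2+\|b\|^2)}{2(1-\varrho^2)}\le\kappa|\varrho|.$$
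For $|q|\le1/2$, the expected product of the two summands of $X$ is thus at most $e^{\kappa(q^2+1/N)}$. For any pair, it is at most
$$1/\Pr(Y(z)\in Q_z)\le(\sqrt{2\pi}/\delta)^re^{W^2/2}=e^{o(N)}.$$
Extending the sum to all pairs in the cube, we obtain
$$\operatorname{Var}X\le4\,\mathbb E\big[e^{\kappa(q^2+1/N)}-1\big]+4e^{o(N)}\Pr(|q|>1/2),$$
where $q$ is now an average of $N$ independent signs. The sub-Gaussian bounds $\mathbb Ee^{\kappa q^2}\le(1-2\kappa/N)^{-1/2}$ and $\Pr(|q|>1/2)\le2e^{-N/8}$ show that both terms vanish. ∎

### B.3 Finding the counter in the prior

**Upper bounds.** Apply Theorem 4.3 with $\mu=0$, $\tau=1$ and $t=0$. For bounded $\ell$, take $s=j=O(\log n)$ to get a polynomial bound. For $\ell\to\infty$, it gives $L(f)\le e^{(1+o(1))\Lambda}$.

If $\epsilon>0$, IBR gains more than $\epsilon$ per round until it reaches an $\epsilon$-equilibrium. By (2), w.h.p. this takes at most $4\sqrt{n\log d}/\epsilon$ rounds from every start. All upper bounds in Theorem 4.2 follow.

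**Parameters for the lower bounds.** For part 1, put $\epsilon=0$. In both parts let $\Gamma=\min\{\log(1/\epsilon),\Lambda\}$, so that $\Gamma/\log n\to\infty$. Fix $\gamma\in(0,1/2)$ and set
$$m=\Big\lfloor\frac{(1-2\gamma)\Gamma}{\log2}\Big\rfloor,\quad s=(g+2)m,\quad N=n-s,\quad j=\Big\lfloor\frac{(1-\gamma)\log n}{\log\log\ell}\Big\rfloor,$$
$$r=\binom s{\le j},\qquad p=\frac\theta2,\qquad\zeta=\frac{p^{g+2}}{m2^{m+1}},\qquad\delta=\frac\zeta{4r}.$$
We have $s/\log n\to\infty$, $s=o(\log^2n)$ and $s/j=O(\log\ell)$. For large $n$, also $2g+4\le j\le s$. Consequently,
$$r\le(es/j)^j\le n^{1-\gamma+o(1)},\qquad\log(1/\zeta)=(1-2\gamma+o(1))\Gamma,\qquad r\log(e/\delta)=o(n).\tag{3}$$

**Expansion on a subcube.** Write binary sequences as $(u,z)\in\{0,1\}^s\times\{0,1\}^N$. For $I\subseteq\{1,\dots,s\}$, let $\chi_I(u)=(-1)^{\sum_{i\in I}u^i}$ and $w_I=p^{|I|}(1-p)^{s-|I|}$. Since $\rho^{h(u,u')}=\sum_Iw_I\chi_I(u)\chi_I(u')$, we have
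$$f(u,z)=\sum_I\sqrt{w_I}\,G_I(z)\chi_I(u),$$
where the $G_I$ are independent centered GPs with kernel $\rho^{h(z,z')}$. Let $Y(z)=(G_I(z))_{|I|\le j}$, and let $f_{>j}$ be the sum of the terms with $|I|>j$.

The variance of $f_{>j}(u,z)$ is $\Pr(\mathrm{Bin}(s,p)>j)\le\binom sjp^j\le r\ell^{-j}$. For each fixed $z$ and large $n$, it follows that
$$\max_u|f_{>j}(u,z)|\le\sqrt{2sr\ell^{-j}}=e^{-(1-\gamma+o(1))\Lambda}\le\zeta/8,\tag{4}$$
except with probability $2^{s+1}e^{-s}=o(1)$. The last inequality uses (3) and $\Gamma\le\Lambda$.

**The target.** Let $H=0$ in part 1 and $H=5\sqrt{gs/p}$ in part 2. The counter $P$ has degree at most $2g+4$, so there is $c\in\mathbb R^r$ with
$$H+\zeta P=\sum_{|I|\le j}\sqrt{w_I}\,c_I\chi_I.$$
We have $|\zeta P|\le p^{g+2}$, and $w_I\ge p^{2g+4}(1-p)^s$ for $|I|\le2g+4$. Parseval's identity and the triangle inequality give
$$\|c\|^2\le(H+1)^2(1-p)^{-s}\le(H+1)^2e^{s/\ell}=o(n).\tag{5}$$
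To check the last step, note that $s/\ell=o(\log n)$ and $H^2=O(s\ell)$. The bound is therefore $n^{o(1)}$ if $H=0$ or $\ell\le\log^2n$. In the remaining case, $\log^2n<\ell\le n/\log^2n$, so $e^{s/\ell}=O(1)$ and $s\ell=o(n)$.

Let $Q$ be the axis-parallel cube of side $\delta$ centered at $c$. If $Y(z)\in Q$ and (4) holds, then
$$\max_u|f(u,z)-H-\zeta P(u)|\le r\delta/2+\zeta/8=\zeta/4.\tag{6}$$

**Lower bound in part 1.** The parameter $\lambda=N/(2\ell)$ is bounded away from zero, and
$$\rho^{h(z,z')}=\sum_{i\ge0}\pi_iq^i,\qquad\pi_i=e^{-\lambda}\lambda^i/i!.$$
Each $q^i$ is a positive semidefinite kernel. We may thus write $Y=Y'+\sqrt V\,Y''$ with $Y'$ and $Y''$ independent, where the coordinates of $Y'$ have kernel $\pi_0+\pi_1q$. Here $V=\sum_{i\ge2}\pi_i$ is bounded away from zero. The coordinates of $Y''$ are independent, with unit variance and correlation at most $q^2$ in absolute value.

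Since $\mathbb E\|Y'(z)\|^2\le r$, two applications of Markov's inequality show that w.h.p. the set $Z=\{z:\|Y'(z)\|^2\le r\log n\}$ contains at least half the cube. Condition on such a $Y'$. By (3) and (5), Lemma B.1 applies to $Y''$ and the cubes $Q_z=(Q-Y'(z))/\sqrt V$. Hence w.h.p. some $z$ has $Y(z)\in Q$.

The first such $z$ is a function of $Y$, which is independent of $f_{>j}$. It therefore satisfies (4), and so (6), w.h.p. Lemma 3.1 gives $L(f)\ge(2^m-1)/g=e^{(1-2\gamma+o(1))\Lambda}$. Since $\gamma$ is arbitrary, part 1 follows.

**Closing the exits.** For part 2, fix $z$ and let $C=\{0,1\}^s\times\{z\}$. Consider $y\notin C$ within one move of $C$. Suppose that $y$ has $a$ nonbinary letters among its first $s$ sites and differs from $z$ at $b$ of the others. Then $1\le a+b\le g$.

Let $\bar f_y$ be the average of $f$ over the $2^a$ points of $C$ nearest to $y$. For every $x\in C$, the product form of the kernel gives
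$$\operatorname{Cov}(f(y),f(x))=\alpha_y\operatorname{Cov}(\bar f_y,f(x)),\qquad\alpha_y=\rho^b\Big(\frac\rho{1-p}\Big)^a\le1-p,$$
where we used $(1+\rho)/2=1-p$ and $\rho\le(1-p)^2$. The residuals $\omega_y=f(y)-\alpha_y\bar f_y$ are thus jointly independent of $f|_C$.

Comparing with a nearest point $x\in C$, we get $\operatorname{Var}\omega_y\le\operatorname{Var}(f(y)-f(x))\le4gp$. Therefore
$$\omega_y\le\sqrt{8gps}\quad\text{for all such }y,\tag{7}$$
except with probability $2^s(nd)^ge^{-s}=o(1)$.

If (6) holds, then $|f-H|\le p$ on $C$. If (7) holds too, then $pH=5\sqrt{gps}$ yields
$$f(y)\le(1-p)(H+p)+\sqrt{8gps}<H-p.$$
In that case no improving move leaves $C$.

**Lower bound in part 2.** When $|q|\le1/2$, the correlation of $Y$ is at most $e^{-N/(4\ell)}\le1/N$ for large $n$. Apply Lemma B.1 directly to $Y$, with $Z=\{0,1\}^N$ and $Q_z=Q$. It gives $X\to1$ in probability.

Let $X'$ be the part of $X$ contributed by those $z$ for which (4) or (7) fails. For each $z$, this failure is independent of $Y(z)$ and has probability $o(1)$, uniformly in $z$. Hence $\mathbb EX'=o(1)$, and w.h.p. $X-X'>0$. Some $z$ then satisfies both (6) and (7).

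All improving paths from $(u_0,z)$ stay in $C$. By (3), $\epsilon\le\zeta/3$ for large $n$. Applying Lemma 3.1 to $(f(\cdot,z)-H)/\zeta$ gives
$$S_\epsilon(f)\ge(2^m-1)/g=e^{(1-2\gamma+o(1))\Gamma}.$$
This also bounds the worst-start time of IBR from below. Since $\gamma$ is arbitrary, the theorem follows. ∎

## C Proofs for Section 5

*Proof of Proposition 5.1.* Take the counter with $g=1$. Let $W_i$ be the set of at most six sites in the blocks that define $\phi_i$. Extend $\phi_i$ by the value $-2^{m+1}$ whenever one of these sites carries a nonbinary letter. As data points, take every sequence that equals $2$ outside some $W_i$. There are at most $d^6m$ of them.

Let $|x|$ count the letters of $x$ other than $2$. The kernel matrix on the sites $W_i$ is invertible. The functions $k(\cdot,x')$, for the data points $x'$ belonging to $W_i$, therefore span all functions $\rho^{|x|}\psi(x^{W_i})$. As the labels vary, $\mu_t$ ranges over the span of these functions for all $i$. We can thus choose labels for which
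$$\mu_t(x)=(\beta+1)2^{-m}\rho^{|x|-n}P(x).$$
The range bound follows from $-m2^{m+1}\le P\le0$ and $0\le\sigma_t\le1$.

Every nonbinary $x$ has $\mathrm{UCB}(x)\le-2(\beta+1)+\beta<\mathrm{UCB}(u_0)$, so improving paths from $u_0$ remain binary. Exchanging the letters $0$ and $1$ at any one site preserves the set of data points. Hence $\sigma_t$ is constant on $\{0,1\}^n$, and there UCB is an increasing affine function of $P$. Lemma 3.1 completes the proof. ∎

*Proof of Proposition 5.2.* The Matérn spectral density is a Student density with $2\nu$ degrees of freedom (Rasmussen & Williams, 2006, Section 4.2). Writing it as a Gaussian scale mixture shows that the kernel equals $\mathbb E\,e^{-Uh(x,y)/\ell}$, where $1/U$ is Gamma distributed with shape and rate $\nu$. In particular, $\Pr(U\ge u)\ge c_\nu u^{-\nu}$ for $u\ge1$ and some $c_\nu\in(0,1]$.

For $a\in[0,1]$, the matrix $(a^{h(x,y)})_{x,y}$ is the $n$-th tensor power of $a\mathbf 1\mathbf 1^\top+(1-a)\mathrm{Id}$. If $a\le1/n$ and $n\ge3$, its least eigenvalue is at least $(1-1/n)^n\ge1/4$. Keeping only the event $U\ge\ell\log n$, we see that the Matérn kernel matrix has least eigenvalue at least
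$$\eta^2=\tfrac14c_\nu(\ell\log n)^{-\nu}.$$
Thus $\operatorname{cl}(B)=B$ for every $B$. Lemma A.3 with $M=n+1$ and $R=0$ gives the claim. ∎
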